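\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ab}{\mathbb A}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ss}{\mathscr S}
\newcommand{\Rs}{\mathscr R}
\newcommand{\Is}{\mathscr I}
\newcommand{\Xs}{\mathscr X}
\newcommand{\Ds}{\mathscr D}
\newcommand{\Fs}{\mathscr F}
\newcommand{\Ps}{\mathscr P}
\newcommand{\Cs}{\mathscr C}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
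\newtheorem*{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Quantum realization of linear filters and polynomial-size exact reduction of mixing quantum filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum filter can be reduced exactly to a linear stochastic equation of minimal dimension $\kappa$, but this equation is in general not a physical model. We study when a linear filter can be realized by a finite-dimensional Belavkin equation, and at what cost. Consider a minimal, stationary, positive linear filter whose diffusive generators commute and are diagonalizable. We prove that it has a quantum realization after being restarted at any positive rate, however small, if and only if it remains positive under the algebraic hull of its measurement group. If this condition is stable under perturbations, no restart is needed. For arbitrary generators it is replaced by a sum-of-squares condition. The obstruction survives noise: we give three-dimensional filters that are quantum exactly for rational values of a parameter, and an open set of positive filters that are not quantum. The same construction reduces, exactly and for all initial states, every quantum filter that satisfies a two-sided, completely positive Doeblin condition on its observable space. The reduced Hilbert dimension is polynomial in $\kappa$ when the Doeblin ratio, the number of counters and the dimension of the algebra generated by the homodyne operators are bounded. For an Ising chain of $N$ spins with bounded couplings and a monitored, depolarized end spin, it is polynomial in $N$, whereas reduction by conditional expectations gives $2^N$.
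\end{abstract}

\section{Introduction}

The state of a continuously observed quantum system obeys the Belavkin filtering equation \cite{Bel,BG}. The cost of integrating it motivates the search for smaller equations with the same outputs. Grigoletto, Pellegrini and Ticozzi \cite{GPT}, extending a method for Lindblad dynamics \cite{GTTV}, construct two of them. The first, $\Sigma_L$, is linear and has minimal dimension $\kappa=\dim\mathscr N^\perp$, where $\mathscr N^\perp$ is the space swept out by the observables of interest in the Heisenberg picture. Its state is not a density operator. The second, $\Sigma_Q$, is a Belavkin equation on the $*$-algebra generated by $\mathscr N^\perp$. This algebra can be the full matrix algebra even when $\kappa$ is very small. They point out that their route through conditional expectations is sufficient but not necessary for a physical model, and that necessary conditions are missing.

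This work addresses two questions raised by the distance between $\Sigma_L$ and $\Sigma_Q$. Which linear filters are equivalent to some quantum filter? When is there an equivalent quantum filter whose size is controlled by $\kappa$?

In discrete time the first question is a classical one. A linear model is realized by a hidden Markov chain if and only if it has a suitable invariant polyhedral cone \cite{Dha}, and positivity and forgetting assumptions give sufficient conditions \cite{And,Vid}. The quantum version goes back to \cite{FNW}. Monr\`as and Winter \cite{MW} characterize it by the existence of a semidefinite representable cone of maps. Fanizza, Lumbreras and Winter \cite{FLW} construct processes with no finite quantum realization by forcing a unique, non-semialgebraic invariant cone, and ask for obstructions that apply when the cone is not unique. In continuous time, estimation algebras and Hankel operators have been used to study finite-dimensional filters without the requirement of physical form \cite{AG,Eme}, while the reductions of \cite{vHM,SE} are approximate. A diffusive record differs from a discrete one in an essential way: it can apply arbitrarily large elements of a Lie group in arbitrarily short times, and no Markovian noise is fast enough to mask them.

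\medskip\noindent\emph{Linear filters.} We consider $p$ diffusive signals $Y^j$, $q$ counting signals $N^j$, and the equation on $\R^\kappa$
\begin{equation}\label{eq:lin}
dv_t=Qv_{t-}\,dt+\sum_{j=1}^pG_jv_{t-}\,dY^j_t+\sum_{j=1}^q(K_j-\one)v_{t-}\,(dN^j_t-dt),\qquad v_0=v .
\end{equation}
A covector $u$ plays the role of the trace, so that $uv_t$ is the likelihood of the record. A quantum realization is a finite-dimensional Belavkin equation with the same likelihood.

\medskip\noindent\emph{Realization.} Suppose the filter is minimal, stationary and positive, and the $G_j$ commute and are diagonalizable. Enlarge the group generated by the matrices $e^{sG_j}$ by letting the real parts and the imaginary parts of the exponents vary freely, subject only to their rational linear relations. Theorem \ref{thm:hull} shows that positivity under this larger group, the \emph{hull}, is necessary for a quantum realization. It is also sufficient once the process is restarted at an arbitrarily small rate, and sufficient without restarts when it is stable under perturbations. Theorem \ref{thm:sos} gives a less explicit criterion for arbitrary $G_j$.

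\medskip\noindent\emph{Reduction.} Theorem \ref{thm:poly} concerns quantum filters that satisfy a two-sided Doeblin condition with ratio $M$, in the completely positive order on $\mathscr N^\perp$. Let $d$ be the dimension of the algebra generated by the homodyne operators, which need not commute. Then the record and all outputs are reproduced exactly, for all initial states, by a quantum filter of Hilbert dimension at most
\[
(2M\kappa)^{24M\ln(3(q+1)d)} .
\]
The dimension of the original system does not appear.

\medskip
Both results rest on the construction of Section \ref{sec:construction}. Examples are given in Section \ref{sec:examples}, and a sum-of-squares theorem for exponential sums is proved in the Appendix.

\section{Notation and problem setting}

All spaces carrying a filter are finite-dimensional, and CP stands for completely positive. We write $\Gc_D(\tau)=D\tau+\tau D^*$, and identify a scalar with the corresponding multiple of the identity. Almost sure statements refer to the reference measure, under which the $Y^j$ are standard Brownian motions, the $N^j$ are Poisson processes of rate one, and all are independent.

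\subsection{Linear and quantum filters}

\begin{definition}
A \emph{linear filter} consists of real $\kappa\times\kappa$ matrices $Q,G_j,K_j$, a covector $u$ and a vector $v$, with $uQ=0$ and $uv=1$. It is \emph{positive} if the solution of \eqref{eq:lin} satisfies $uv_t\ge0$ almost surely for all $t$, and \emph{stationary} if $Qv=0$.
\end{definition}

For a positive filter the martingale $uv_t$ is the density of a probability law for the record. A \emph{quantum filter} is a linear filter on the Hermitian operators of a Hilbert space $\Hc$, with $u=\tr$, $v$ a density operator, $G_j=\Gc_{D_j}$, $K_j=\Kc_j$ CP, and $Q$ equal to
\begin{equation}\label{eq:lindblad}
\Lc(\tau)=-i[H,\tau]+\sum_C\Big(C\tau C^*-\tfrac12\{C^*C,\tau\}\Big).
\end{equation}
Here $H=H^*$, and $C$ runs over the $D_j$, the Kraus operators of the $\Kc_j$, and finitely many unmonitored noise operators. This is the class of reduced filters used in \cite{GPT}, and it includes imperfect detection. The solution is denoted by $\tau_t$, and $\rho_t=\tau_t/\tr\tau_t$ solves the Belavkin equation.

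\begin{definition}
A \emph{quantum realization} of a linear filter is a quantum filter such that $\tr\tau_t=uv_t$ almost surely for all $t\ge0$.
\end{definition}

\subsection{Words, kicks and sums of squares}

Between jumps, the Stratonovich drift of \eqref{eq:lin} is
\[
A=Q-\tfrac12\sum_jG_j^2-\sum_j(K_j-\one).
\]
A \emph{word} is a finite product of matrices $e^{tA}$ with $t\ge0$, $e^{sG_j}$ with $s\in\R$, and $K_j$. The filter is \emph{minimal} if, as $S$ ranges over the words, the vectors $Sv$ span $\R^\kappa$ and the covectors $uS$ span its dual. Every filter can be made minimal, without changing its likelihood, by a restriction and a quotient.

For a quantum filter we write $\Ac$ for $A$. It is the sum of a map $\Gc_B$ and the CP map of the unmonitored noise operators. Hence all words of a quantum filter are CP.

\begin{lemma}\label{lem:support}
Let $\Phi_t$ be the fundamental matrix of \eqref{eq:lin}, $\xi$ a covector and $x$ a vector. Then $\xi\Phi_tx\ge0$ almost surely for all $t$ if and only if $\xi Sx\ge0$ for all words $S$. The same holds with equalities.
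\end{lemma}
\begin{proof}
In the absence of jumps, the support theorem \cite{SV} says that the support of $\Phi_t$ is the closure of the set of products of matrices $\exp(t_i(A+\sum_jc_{ij}G_j))$, with $c_{ij}\in\R$, $t_i>0$ and $\sum_it_i=t$. By the Trotter formula these products are limits of words. Conversely, $e^{sG_j}=\lim_{t\downarrow0}\exp(tA+sG_j)$. Given the jumps, $\Phi_t$ is a product of independent factors of this kind, separated by matrices $K_j$. The jump times and labels have full support, so the claim follows by continuity. For equalities, apply it to $\pm\xi$.
\end{proof}

Applied to a direct sum, the lemma shows that outputs of two filters agree almost surely if and only if they agree on corresponding words.

A \emph{kick} is a finite sequence $g=((j_1,s_1),\dots,(j_l,s_l))$ with $1\le j_i\le p$ and $s_i\in\R$. For a $p$-tuple $D$ of matrices, put $g(D)=e^{s_1D_{j_1}}\cdots e^{s_lD_{j_l}}$. Inside a product of matrices of a filter, $g$ stands for $g(G)$. In a quantum filter it acts as $\tau\mapsto g(D)\tau g(D)^*$.

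\begin{definition}
Let $\Ds$ be the unital complex algebra generated by matrices $D_1,\dots,D_p$, without taking adjoints. A function of $m+1$ kicks is a \emph{sum of squares over $\Ds$} if
\[
F(g_0,\dots,g_m)=\sum_h\big|\phi_h(g_0(D),\dots,g_m(D))\big|^2
\]
for finitely many multilinear forms $\phi_h$ on $\Ds^{m+1}$. We fix an inner product on the space of these forms and call $\sum_h|\phi_h\rangle\langle\phi_h|$ a \emph{Gram matrix} of $F$. A \emph{sum of squares} is a sum of squares over some $\Ds$.
\end{definition}

Finitely many sums of squares can be written over a common algebra, by taking the direct sum of their tuples $D$. Thus sums of squares form a convex cone, and they are closed under products in disjoint sets of variables.

\section{From sums of squares to quantum filters}\label{sec:construction}

A sum of squares in $m+1$ kicks can be stored in a finite quantum register and evaluated one kick at a time. A record contains arbitrarily many kicks, so we need to cut it into pieces of bounded length. Splitting off a regenerating part of the dynamics, as is done for Markov chains \cite{Num}, produces pieces of random but unbounded length. We remove the long pieces by an exact algebraic identity.

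Fix $Q,G_j,K_j$ and $u$ with $uQ=0$. Let $\Ab=\Ab_0\sqcup\{1,\dots,q\}$ be a finite alphabet, and let $\lambda\in\R$ and matrices $T_a$, $a\in\Ab$, satisfy
\begin{equation}\label{eq:letters}
A+\lambda=\sum_{a\in\Ab_0}T_a,\qquad K_j=T_j .
\end{equation}
Let $\Xi$ be a finite set of covectors containing $u$, $\Xs$ a set of vectors, and $\Is$ a nonempty finite set of matrices. Let $\Rs$ be the convex cone, including zero, generated by the matrices $x\xi$ with $x\in\Xs$ and $\xi\in\Xi$. We call its elements \emph{renewals}.

\begin{assumptions}
There are an integer $k\ge2$, a number $\theta>1$, and an algebra $\Ds$ of dimension $d$ such that:
\begin{enumerate}
\item Each letter splits as $T_a=U_a+R_a$, where $R_a$ and $U_a+\theta^{k-1}R_a$ are renewals, and $T_a$, $U_a$ and $V_a:=T_a-\theta U_a$ belong to $\Is\cup\Rs$.
\item For $0\le m\le2k-2$, $B_1,\dots,B_m\in\Is$, $\xi\in\Xi$ and $x\in\Xs$, the function
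\begin{equation}\label{eq:run}
(g_0,\dots,g_m)\mapsto\xi\,g_mB_mg_{m-1}\cdots B_1g_0\,x
\end{equation}
is a sum of squares over $\Ds$.
\end{enumerate}
\end{assumptions}

For $x\in\Xs$, we write $\hat x$ for a direct sum of Gram matrices of the functions \eqref{eq:run}, one for each label $(\xi;B_1,\dots,B_m)$.

\begin{proposition}\label{prop:build}
Under these assumptions there are a quantum filter on a Hilbert space of dimension at most $4k^3|\Xi|(d|\Is|)^{2k}$, Hermitian operators $\check O_a$, and a CP map $\mathcal E$ with the following property. For every $v\in\Xs$ and every choice of $\hat v$, the solution started from $\check\tau_0=\mathcal E(\hat v)$ satisfies
\[
\tr\check\tau_t=uv_t,\qquad\tr(\check O_a\check\tau_t)=uT_av_t\qquad(a\in\Ab,\ t\ge0)
\]
almost surely.
\end{proposition}

\begin{proof}
\emph{Step 1: cutting.} Fix $k$ letters and number them $1,\dots,k$. Then
\begin{equation}\label{eq:cut}
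\begin{split}
T_1\otimes\dots\otimes T_k={}&(U_1+\theta^{k-1}R_1)\otimes U_2\otimes\dots\otimes U_k\\
&+\sum_{l=2}^kU_1\otimes\dots\otimes U_{l-1}\otimes R_l\otimes T_{l+1}\otimes\dots\otimes T_k\\
&+\sum_{l=2}^k(\theta^{l-2}R_1)\otimes U_2\otimes\dots\otimes U_{l-1}\otimes V_l\otimes T_{l+1}\otimes\dots\otimes T_k .
\end{split}
\end{equation}
To see this, telescope $\bigotimes T_l-\bigotimes U_l$. In the term $R_1\otimes T_2\otimes\dots\otimes T_k$, telescope again using $T_l=\theta U_l+V_l$. Each of the $2k-1$ terms of \eqref{eq:cut} contains a renewal.

Form a directed graph with a base vertex $o$. Attach to $o$ one cycle of length $k$ for each term of \eqref{eq:cut}, and one outgoing path of length $k-1$. Each edge $\epsilon$ carries matrices $T_a^\epsilon$, $a\in\Ab$. On the $l$-th edge of a cycle, $T^\epsilon_a$ is the $l$-th factor of the corresponding term, for the letter $a$. On the path, $T^\epsilon_a=T_a$. Call $o$ and the vertices of the path \emph{final}. The graph has at most $2k^2$ vertices. Applying \eqref{eq:cut} to consecutive blocks of $k$ letters gives, for every $m$,
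\begin{equation}\label{eq:walks}
T_{a_1}\otimes\dots\otimes T_{a_m}=\sum T_{a_1}^{\epsilon_1}\otimes\dots\otimes T_{a_m}^{\epsilon_m},
\end{equation}
where the sum is over the walks of length $m$ from $o$ to a final vertex. All factors lie in $\Is\cup\Rs$, and at most $2k-2$ consecutive factors fail to be renewals.

\emph{Step 2: registers.} For each label $(\xi;B_1,\dots,B_m)$ with $m\le2k-2$, take a copy of the space of multilinear forms on $\Ds^{m+1}$. Their direct sum $\mathfrak h$ has dimension at most $2k|\Xi|(d|\Is|)^{2k}$, and each $\hat x$ is a positive operator on it. Define
\[
(\check D_j\phi)(z_0,z_1,\dots,z_m)=\phi(z_0D_j,z_1,\dots,z_m),
\]
so that $g(\check D)$ replaces $z_0$ by $z_0g(D)$.

Setting $z_0=\one$ defines an evaluation map from the summand $(\xi;B_1,\dots,B_m)$ to the summand $(\xi;B_2,\dots,B_m)$, or to $\C$ if $m=0$. For $B\in\Is\setminus\Rs$, let $\hat B$ be the CP map whose Kraus operators are the evaluations on the summands with $B_1=B$. For $\xi\in\Xi$, let $\hat\xi$ be the positive functional whose Kraus operator is the evaluation on the summand $(\xi;\emptyset)$. For $m\le2k-2$,
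\begin{equation}\label{eq:hat}
\hat\xi\,g_m\hat B_m\cdots\hat B_1g_0\,\hat x=\xi\,g_mB_m\cdots B_1g_0\,x ,
\end{equation}
where on the left kicks act through $\Gc_{\check D_j}$. Indeed, only the summand $(\xi;B_1,\dots,B_m)$ of $\hat x$ contributes, and it yields the sum of squares representing \eqref{eq:run}.

For each of the finitely many renewals on the graph, fix an expression $R=\sum c\,x\xi$ with $c\ge0$, fix the operators $\hat x$, and define the CP map $\hat R(\tau)=\sum c\,\hat\xi(\tau)\hat x$. Both sides of \eqref{eq:hat} factor at a renewal in the same way. So \eqref{eq:hat} holds for every sequence of factors occurring in \eqref{eq:walks}.

On $\mathfrak h\otimes\C^{\rm vertices}$, let $\check D_j$ act on the first factor and put
\[
\Psi_a=\sum_{\epsilon:y\to y'}\widehat{T_a^\epsilon}\otimes\big(|y'\rangle\langle y|\cdot|y\rangle\langle y'|\big),\qquad
\pi=\hat u\otimes\sum_{y\ \rm final}\langle y|\cdot|y\rangle,\qquad
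\sigma_v=\hat v\otimes|o\rangle\langle o| .
\]
By \eqref{eq:walks} and \eqref{eq:hat}, for all $m$, all letters and all kicks,
\begin{equation}\label{eq:all}
\pi\,g_m\Psi_{a_m}\cdots\Psi_{a_1}g_0\,\sigma_v=u\,g_mT_{a_m}\cdots T_{a_1}g_0\,v .
\end{equation}

\emph{Step 3: trace preservation.} The counterpart of $Q$ is
\[
\check Q=\sum_{a\in\Ab}\Psi_a+\tfrac12\sum_j\Gc_{\check D_j}^2-\lambda-q=\Gc_B+\sum_CC\cdot C^* .
\]
Here $B=\frac12(\sum_j\check D_j^2-\lambda-q)$, and $C$ runs over the $\check D_j$ and the Kraus operators of the $\Psi_a$. Let $\Cs$ be the convex cone generated by the operators $g_m\Psi_{a_m}\cdots\Psi_{a_1}g_0\sigma_v$, for all $v$ and $\hat v$. Its span is invariant under the $\Psi_a$ and the $\Gc_{\check D_j}$. On this span $\pi\check Q=0$, by \eqref{eq:all} and $uQ=0$.

The span of the ranges of the elements of $\Cs$ is invariant under every $C$. We restrict everything to it, so that $\Cs$ contains a positive definite operator $\bar\sigma$. Write $\pi=\tr(P\,\cdot)$. The operators $P_t=e^{t\check Q^*}(P)$ are positive and $\tr(P_t\bar\sigma)$ is constant, so they are bounded. Let $P_\infty$ be a limit point of their Ces\`aro means. Then $P_\infty\ge0$, $\check Q^*(P_\infty)=0$, and $\tr(P_\infty\,\cdot)=\pi$ on $\Cs$. For $\psi\in\ker P_\infty$,
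\[
0=\langle\psi,\check Q^*(P_\infty)\psi\rangle=\sum_C\|P_\infty^{1/2}C\psi\|^2 .
\]
Hence the kernel is invariant under every $C$, and therefore under $B$.

Let $Z$ be $P_\infty^{1/2}$ regarded as a map onto its range, and define $C',B'$ by $C'Z=ZC$ and $B'Z=ZB$. The equation $\check Q^*(P_\infty)=0$ becomes $B'+B'^*+\sum C'^*C'=0$. Thus $\Gc_{B'}+\sum C'\cdot C'^*$ has the form \eqref{eq:lindblad}. We obtain a quantum filter with homodyne operators $\check D_j'$, counting maps $\Psi_j'$, and Stratonovich drift $\sum_{a\in\Ab_0}\Psi_a'-\lambda$.

Extend $Z$ by zero, and put $\mathcal E(\sigma)=Z(\sigma\otimes|o\rangle\langle o|)Z^*$ and $\check O_a=\Psi_a'^*(\one)$. Equation \eqref{eq:all} holds for the primed maps, with $\tr$ in place of $\pi$ and $\mathcal E(\hat v)$ in place of $\sigma_v$. Expanding $e^{tA}$ by \eqref{eq:letters} shows that the outputs agree on all words, and Lemma \ref{lem:support} concludes the proof.
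\end{proof}

\section{Linear filters with a quantum realization}

Let $\Pi=vu$. The \emph{restart} $\Sigma^\delta$ of a linear filter $\Sigma$ has the same $G_j,u,v$, and
\[
Q^\delta=Q+(q+1)\delta(\Pi-\one),\qquad K_j^\delta=K_j+\delta\Pi,\qquad A^\delta=A+\delta\Pi-(q+1)\delta .
\]
For positive $\Sigma$ and $\delta>0$, this describes the process that starts afresh at the times of an independent Poisson process of rate $(q+1)\delta$. Each restart is either silent or adds a click to one of the $q$ counters, all with equal probability. On $[0,t]$ it changes the law of the record by at most $(q+1)\delta t$ in total variation.

\subsection{Arbitrary measurement generators}

A \emph{window} of $\Sigma$ is a function
\[
(g_0,\dots,g_m)\mapsto u\,S_{m+1}g_mS_m\cdots S_1g_0S_0\,v ,
\]
where $S_0,\dots,S_{m+1}$ are words. It lies in the finite-dimensional real space $\Fs_m$ spanned by the entries of $g_0(G)\otimes\dots\otimes g_m(G)$. Let $\Ps_m$ be the convex cone of sums of squares in $\Fs_m$.

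\begin{lemma}\label{lem:necessary}
If a linear filter has a quantum realization, all its windows are sums of squares.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:support} they equal the windows of the realization, whose words are CP. Expanding the words in Kraus operators and the initial state in pure states gives a sum of terms $\|C_{m+1}g_m(D)C_m\cdots g_0(D)C_0\psi\|^2$.
\end{proof}

\begin{theorem}\label{thm:sos}
For a minimal, stationary, positive linear filter $\Sigma$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Sigma^\delta$ has a quantum realization for every $\delta>0$;
\item[(b)] $\Sigma^\delta$ has a quantum realization for a sequence $\delta\downarrow0$;
\item[(c)] for every $m$, each window in $m+1$ kicks lies in the closure $\overline{\Ps}_m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b). The windows of $\Sigma^\delta$ lie in $\Fs_m$ and converge to those of $\Sigma$, so (b) implies (c) by Lemma \ref{lem:necessary}.

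Assume (c). Let $\Cs$ and $\Cs'$ be the convex cones generated by the vectors $Sv$ and the covectors $uS$. We claim that $v$ is interior to $\Cs$. Otherwise some $\xi\ne0$ is nonnegative on $\Cs$ and vanishes at $v$. By Lemma \ref{lem:support}, $\xi v_t\ge0$, while its mean is $\xi e^{tQ}v=0$. So $\xi v_t=0$, and $\xi$ vanishes on $\Cs$, contradicting minimality. The same argument with $uQ=0$ shows that $u$ is interior to $\Cs'$.

Choose a basis $x_1,\dots,x_\kappa$ in the interior of $\Cs$ with average $v$, and a basis $\xi_1,\dots,\xi_\kappa$ in the interior of $\Cs'$ with average $u$. Put $\Xs=\{v,x_1,\dots,x_\kappa\}$ and $\Xi=\{u,\xi_1,\dots,\xi_\kappa\}$. Then $\Pi=\kappa^{-2}\sum x_i\xi_j$ is interior to $\Rs$.

We apply Proposition \ref{prop:build} to $\Sigma^\delta$, with $\Ab_0=\{0\}$ and $\lambda=\mu+(q+1)\delta$. The letters are
\[
T_0=A+\mu+\delta\Pi=\mu e^{A/\mu}+\delta\Pi+O(1/\mu),\qquad T_j=K_j+\delta\Pi .
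\]
For large $\mu$, each has the form $T_a=S_a+2R_a$, where $S_a$ is a positive multiple of a word of $\Sigma$ and $R_a$ is interior to $\Rs$. Put $U_a=S_a+R_a$ and $\Is=\{T_a,U_a:a\in\Ab\}$. Choose $\theta>1$ so close to one that every $V_a=R_a-(\theta-1)U_a$ is a renewal. Then choose $k$ so large that every $R_a+\theta^{1-k}U_a$ is a renewal. This gives Assumption 1.

For Assumption 2, take $\varepsilon>0$ so small that $x-\varepsilon v\in\Cs$ for $x\in\Xs$, $\xi-\varepsilon u\in\Cs'$ for $\xi\in\Xi$, and $R_a-\varepsilon\Pi\in\Rs$ for all $a$. Let $f(g)=ugv$. Expanding \eqref{eq:run} writes it as $\varepsilon^{m+2}f^{\otimes(m+1)}$ plus a nonnegative combination of products of windows in disjoint variables. By (c), such products lie in $\overline{\Ps}_m$. Moreover
\begin{equation}\label{eq:f}
f(g)=\kappa^{-2}\sum_{i,j}\xi_jgx_i .
\end{equation}
So $f^{\otimes(m+1)}$ is a combination, with strictly positive coefficients, of elements of $\overline{\Ps}_m$ that span $\Fs_m$. It is therefore interior to $\overline{\Ps}_m$, and so is \eqref{eq:run}. A convex set in finite dimension contains the interior of its closure, so \eqref{eq:run} is a sum of squares. There are finitely many such functions, and we take a common algebra $\Ds$.
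\end{proof}

\subsection{Commuting diagonalizable generators}

Suppose now that the $G_j$ commute and are diagonalizable over $\C$. For a single diffusive channel this holds for a generic matrix $G$. Let $z\in\C^p$ run over the joint eigenvalues, and let $P_z$ be the spectral projections.

\begin{definition}
The \emph{hull} $\Gamma$ is the group of real matrices
\begin{equation}\label{eq:hull}
\gamma=\sum_z\exp\big(\ell(\operatorname{Re}z)+i\ell'(\operatorname{Im}z)\big)P_z ,
\end{equation}
where $\ell,\ell':\R^p\to\R$ are arbitrary $\Q$-linear maps. The filter is \emph{hull positive} if $uSv\ge0$ for every product $S$ of words and elements of $\Gamma$.
\end{definition}

Kicks correspond to $\ell=\ell'=\langle s,\cdot\rangle$. Formula \eqref{eq:hull} is modelled on Chevalley's replicas \cite{Che}. It describes the identity component of the real Zariski closure of the group of kicks, a fact that our proofs do not use. Hull positivity says that some convex cone contains $v$, lies in $\{u\ge0\}$, and is invariant under $e^{tA}$ for $t\ge0$, the $K_j$, and $\Gamma$. No restriction is placed on the shape of this cone.

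\begin{theorem}\label{thm:hull}
Let $\Sigma$ be a linear filter whose matrices $G_j$ commute and are diagonalizable over $\C$.
\begin{enumerate}
\item If $\Sigma$ has a quantum realization, it is hull positive.
\end{enumerate}
Suppose in addition that $\Sigma$ is minimal, stationary and positive.
\begin{enumerate}\setcounter{enumi}{1}
\item $\Sigma^\delta$ has a quantum realization for every $\delta>0$ if and only if $\Sigma$ is hull positive.
\item If $\Sigma$ is hull positive and remains so under all sufficiently small perturbations of $A,K_1,\dots,K_q$, then $\Sigma$ itself has a quantum realization.
\end{enumerate}
\end{theorem}

The proof uses the following result, established in Appendix \ref{app}.

\begin{proposition}\label{prop:psatz}
Let $E\subset\Z^r$ be finite, let $t_\mu$ be real $2\pi$-periodic trigonometric polynomials on $\R^{r'}$, and let $c>0$. Suppose that
\[
F(\bx,\by):=\sum_{\mu\in E}e^{\langle\mu,\bx\rangle}t_\mu(\by)\ \ge\ c\sum_{\mu\in E}e^{\langle\mu,\bx\rangle}\qquad\text{for all }\bx,\by .
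\]
Then $F$ is a finite sum $\sum_h|\phi_h|^2$, where each $\phi_h$ is a finite linear combination of functions $e^{\langle\alpha,\bx\rangle+i\langle\nu,\by\rangle}$ with $\alpha\in\Q^r$ and $\nu\in\Z^{r'}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:hull}]
We first show that condition (c) of Theorem \ref{thm:sos} implies hull positivity, for any $\Sigma$. Fix $\gamma_0,\dots,\gamma_m\in\Gamma$, given by maps $\ell_l,\ell_l'$. Restrict functions of kicks to $g_l=((1,s_{l1}),\dots,(p,s_{lp}))$. The elements of $\Fs_m$ and the forms $\phi_h$ then become exponential polynomials in $s\in\R^{p(m+1)}$. Exponential polynomials have the basis $s^ne^{\langle w,s\rangle}$, with $n$ a multi-index and $w=(w_0,\dots,w_m)\in(\C^p)^{m+1}$. Define a linear functional by
\[
\chi\big(s^ne^{\langle w,s\rangle}\big)=
\begin{cases}\prod_l\exp\big(\ell_l(\operatorname{Re}w_l)+i\ell_l'(\operatorname{Im}w_l)\big)&n=0,\\0&n\ne0.\end{cases}
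\]
It is multiplicative and commutes with complex conjugation. So it is nonnegative on $\Ps_m$, and hence on $\overline{\Ps}_m$. Its value on a window is $uS_{m+1}\gamma_mS_m\cdots\gamma_0S_0v$. This proves the implication. Together with Lemma \ref{lem:necessary} it gives part 1, and together with Theorem \ref{thm:sos} it gives necessity in part 2.

Now let $\Sigma$ be minimal, stationary and hull positive. Choose $\Z$-bases of the additive groups generated by the vectors $\operatorname{Re}z$ and by the vectors $\operatorname{Im}z$. Let $\mu_z,\nu_z$ be the resulting integer coordinates. Then $\Gamma$ consists of the matrices
\[
\gamma(\bx,\by)=\sum_ze^{\langle\mu_z,\bx\rangle+i\langle\nu_z,\by\rangle}P_z
\]
with arbitrary real $\bx,\by$. A kick acts as $\gamma(\bx(g),\by(g))$, where $\bx(g),\by(g)$ depend linearly on its total amplitudes in the $p$ channels. Thus each function $e^{\langle\alpha,\bx(g)\rangle+i\langle\nu,\by(g)\rangle}$ equals $g(D)$ for a tuple $D$ of scalars.

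Every window $F$ extends to a nonnegative function on $\Gamma^{m+1}$. The terms $\xi_j\gamma x_i$ in \eqref{eq:f} are nonnegative on $\Gamma$, and they are the entries of $\gamma$ in a pair of bases. Hence, for some $c,c'>0$,
\[
f(\gamma)\ge c\|\gamma\|\ge c'\sum_ze^{\langle\mu_z,\bx\rangle}.
\]
For every $\varepsilon>0$, Proposition \ref{prop:psatz} therefore applies to $F+\varepsilon f^{\otimes(m+1)}$, as a function of all $m+1$ pairs $(\bx,\by)$. Restricting to kicks shows that this function lies in $\Ps_m$. So (c) holds, and part 2 follows from Theorem \ref{thm:sos}.

For part 3, take a small $\delta>0$. The filter $\Sigma^{-\delta}$ is minimal, stationary and hull positive, hence positive by Lemma \ref{lem:support}. Apply part 2 to it, noting that $(\Sigma^{-\delta})^\delta=\Sigma$.
\end{proof}

\begin{corollary}
Suppose the $G_j$ commute and are diagonalizable, and each has real eigenvalues whose differences are commensurate. Then every minimal, stationary, positive filter with these generators has a quantum realization after a restart with any $\delta>0$.
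\end{corollary}
\begin{proof}
The joint eigenvalues have the form $z_0+(n_1b_1,\dots,n_pb_p)$, with fixed $b_j>0$ and integers $n_j$. So every element of $\Gamma$ is a positive multiple of a kick.
\end{proof}

\begin{remark}
The restart cannot be omitted from part 2 of Theorem \ref{thm:hull}. Emit the symbols of a process from \cite{FLW} at the times of a Poisson process. This gives a stationary positive filter with $p=0$, whose hull is trivial. A quantum realization would give CP maps reproducing the probabilities of symbol strings. Step 3 of Proposition \ref{prop:build} would turn them into a finite-dimensional instrument, which \cite{FLW} excludes.
\end{remark}

\section{Reduced quantum filters of polynomial size}

We return to the problem of \cite{GPT}. Consider a quantum filter on $\Hc$ and a set of Hermitian observables containing $\one$. Let $\Ss$ be the smallest complex subspace that contains them and is invariant under $\Lc^*$, the $\Gc_{D_j}^*$ and the $\Kc_j^*$. This is the space $\mathscr N^\perp$ of \cite{GPT}, and we put $\kappa=\dim\Ss$. It contains $\one$ and is closed under adjoints, so it is an operator system \cite{Pau}. For maps on $\Ss$, write $T\preceq T'$ if $T'-T$ is CP on $\Ss$.

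\begin{definition}
The filter is \emph{$M$-mixing on $\Ss$}, where $M\ge1$, if there are $\lambda\in\R$, constants $c_0,\dots,c_q>0$ and a state $\omega$ such that the maps $T_0=\Ac^*+\lambda$, $T_j=\Kc_j^*$ and $\Pi_\omega(X)=\omega(X)\one$ satisfy
\[
c_a\Pi_\omega\preceq T_a\preceq Mc_a\Pi_\omega,\qquad a=0,\dots,q .
\]
\end{definition}

This two-sided Doeblin condition is imposed only on $\Ss$. It can therefore hold, with $M$ independent of the size of the system, when the noise acts on a single site.

\begin{theorem}\label{thm:poly}
Consider a quantum filter that is $M$-mixing on $\Ss$. Let $d$ be the dimension of the unital algebra generated by $D_1,\dots,D_p$. Then there are a quantum filter on a Hilbert space $\check\Hc$ with
\[
\dim\check\Hc\le(2M\kappa)^{24M\ln(3(q+1)d)},
\]
a trace-preserving CP map $\mathcal R$, and a Hermitian operator $\check O$ for each Hermitian $O\in\Ss$, with the following property. For every initial state $\rho_0$, the solution started from $\mathcal R(\rho_0)$ satisfies
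\[
\tr\check\tau_t=\tr\tau_t,\qquad\tr(\check O\check\tau_t)=\tr(O\tau_t)\qquad(t\ge0)
\]
almost surely. In particular the two records have the same law, and under it $\tr(\check O\check\rho_t)=\tr(O\rho_t)$.
\end{theorem}

\begin{proof}
We apply Proposition \ref{prop:build} to the linear filter $\Sigma_L$ of \cite{GPT}. Its covectors are the Hermitian elements of $\Ss$, with $u=\one$, and its vectors are the real functionals on them. We describe matrices by their action on covectors.

Let $\Xs$ be the set of positive functionals on $\Ss$. Each of them is $\tr(\rho\,\cdot)$ for some $\rho\ge0$, by Krein's extension theorem. By Auerbach's lemma, the Hermitian part of $\Ss$ has a basis $E_1,\dots,E_\kappa$ of operator norm one whose dual functionals $\ell_i$ also have norm one. Put $\Xi=\{\one\}\cup\{\one\pm E_i\}$, a set of positive operators.

We first set aside letters from which the outputs can be read. The maps
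\[
T_{i\pm}(X)=\frac{c_0}{4\kappa}\,\omega(X)(\one\pm E_i)
\]
are renewals, and their sum is $\frac12c_0\Pi_\omega$. Subtract this sum from $T_0$, halve $c_0$, and take $\Ab_0=\{0\}\cup\{i\pm\}$. For the letters $i\pm$ put $U_a=0$ and $R_a=T_a$. For $a=0,\dots,q$ put $R_a=c_a\Pi_\omega$ and $U_a=T_a-R_a$, so that
\[
0\preceq U_a\preceq2MR_a .
\]
With $\theta=1+1/(2M)$, the map $V_a=R_a-U_a/(2M)$ is CP. Let $\Is=\{T_a,U_a,V_a:0\le a\le q\}$, a set of at most $3(q+1)$ CP maps.

For $X\ge0$ we have $\|U_a(X)\|\le2Mc_a\omega(X)$. So the functionals $x_{i\pm}=2Mc_a\omega\pm\ell_i\circ U_a$ are positive, and
\[
U_a(X)+2M\kappa R_a(X)=\tfrac12\sum_{i,\pm}x_{i\pm}(X)(\one\pm E_i)
\]
defines a renewal. Assumption 1 thus holds as soon as $\theta^{k-1}\ge2M\kappa$. Since $\ln\theta\ge1/(3M)$, we may take
\[
k=1+\lceil3M\ln(2M\kappa)\rceil,\qquad4\le k\le6M\ln(2M\kappa).
\]

For Assumption 2, let $\Ds$ be generated by the original $D_j$. By Arveson's theorem \cite{Pau}, each map in $\Is$ extends to a CP map $X\mapsto\sum C^*XC$ on all operators. The choice of extension does not affect \eqref{eq:run}, because kicks and elements of $\Is$ preserve $\Ss$. Fix a label $(\xi;B_1,\dots,B_m)$. Let $h$ index a choice of Kraus operators $C_l$ of the $B_l$ and of a vector $\varphi$ from an orthonormal basis. Let $\Theta_h$ be the linear map sending $\psi\in\Hc$ to the form
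\[
(z_0,\dots,z_m)\mapsto\langle\varphi,\xi^{1/2}z_mC_m\cdots C_1z_0\psi\rangle .
\]
For $x=\tr(\rho\,\cdot)$, the function \eqref{eq:run} is a sum of squares with Gram matrix $\sum_h\Theta_h\rho\Theta_h^*$.

With this choice, $\rho\mapsto\hat x$ is CP. Its composition with $\mathcal E$ is the map $\mathcal R$, which preserves the trace by Proposition \ref{prop:build} at $t=0$. The proposition also reproduces the expectations of the operators $T_{i\pm}(\one)$. These span the Hermitian part of $\Ss$, which defines $\check O$.

Finally, put $b=3(q+1)d\ge3$. We have $4k^3\le6^k$ and $|\Xi|\le3\kappa\le\frac32\theta^{k-1}\le(\frac32)^k$. Hence $\dim\check\Hc\le9^kb^{2k}\le b^{4k}$, which gives the stated bound.
\end{proof}

\section{Illustrative applications}\label{sec:examples}

\subsection{A spin chain monitored at one end}

Take the Hamiltonian studied in \cite{GPT},
\[
H=\sum_{j=1}^{N-1}\delta_j\sigma_x^{(j)}\sigma_x^{(j+1)}+\sum_{j=1}^N\mu_j\sigma_z^{(j)},\qquad0<|\delta_j|,|\mu_j|\le J .
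\]
We monitor only the first spin, with strength $\gamma>0$ and efficiency $\eta\in(0,1]$. Thus $q=0$ and $D=\sqrt\eta\,\gamma\sigma_x^{(1)}$, and there is an unmonitored operator $\sqrt\beta\,\sigma_x^{(1)}$ with $\beta=(1-\eta)\gamma^2$. The first spin is also depolarized at a rate $\nu>0$, through the operators $\frac12\sqrt\nu\,\sigma^{(1)}_{x,y,z}$. The observables are $\one$ and $\sigma_x^{(1)}$.

Introduce the Majorana operators
\[
w_{2j-1}=\sigma_z^{(1)}\cdots\sigma_z^{(j-1)}\sigma_x^{(j)},\qquad w_{2j}=\sigma_z^{(1)}\cdots\sigma_z^{(j-1)}\sigma_y^{(j)},
\]
and write $w(x)=\sum_lx_lw_l$. Then $i[H,w(x)]=w(hx)$, where $h$ is real, antisymmetric and tridiagonal, with nonzero off-diagonal entries and $\|h\|\le4J$. With $P=\operatorname{diag}(1,-1,\dots,-1)$,
\begin{align*}
\Gc_D^*(\one)&=2\sqrt\eta\,\gamma w_1,&\Gc_D^*(w(x))&=2\sqrt\eta\,\gamma x_1\one,\\
\Ac^*(\one)&=-2\eta\gamma^2\one,&\Ac^*(w(x))&=w\big((h+\beta P-\beta-\nu-2\eta\gamma^2)x\big).
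\end{align*}
So $\Ss=\operatorname{span}\{\one,w_1,\dots,w_{2N}\}$ and $\kappa=2N+1$. The algebra generated by $\Ss$ is the full matrix algebra. The reduction of \cite{GPT} therefore leaves the Hilbert dimension at $2^N$.

For a real matrix $B$, let $\mathcal U_B$ fix $\one$ and send $w(x)$ to $w(Bx)$. If $B$ is orthogonal, $\mathcal U_B$ is the restriction of a $*$-automorphism. Every contraction is a convex combination of orthogonal matrices, so $\mathcal U_B$ is CP whenever $\|B\|\le1$.

Put $\lambda_0=16J^2/\nu$, $\lambda_1=\lambda_0+\beta+\nu$ and $\lambda=\lambda_1+2\eta\gamma^2$. Then $T_0(\one)=\lambda_1\one$ and $T_0(w(x))=w(Bx)$, where $B=\lambda_0+h+\beta P$ and
\[
\|B\|\le\sqrt{\lambda_0^2+16J^2}+\beta\le\lambda_1-\nu/2 .
\]
If $\omega$ is the normalized trace, both
\[
T_0-\tfrac\nu2\Pi_\omega=(\lambda_1-\tfrac\nu2)\,\mathcal U_{B/(\lambda_1-\nu/2)}\qquad\text{and}\qquad2\lambda_1\Pi_\omega-T_0=\lambda_1\,\mathcal U_{-B/\lambda_1}
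\]
are CP. The filter is thus $M$-mixing with $M=4(1+\beta/\nu+16J^2/\nu^2)$, independently of $N$. Theorem \ref{thm:poly} gives an exact quantum filter, valid for all initial states, of Hilbert dimension at most $(2M(2N+1))^{44M}$.

\subsection{Arithmetic obstructions}

The remaining examples have $q=0$ and $Q=\lambda(\Pi-\one)$, so they are stationary. Their positivity follows from a lemma.

\begin{lemma}\label{lem:examples}
Let $q=0$. Let $\mathbb G$ be a group of matrices containing the kicks, and suppose $u\gamma v\ge c\|\gamma\|$ on $\mathbb G$ for some $c>0$. There is $\varepsilon_0>0$, depending only on $c$ and on bounds for $\|u\|$ and $\|v\|$, with the following property. If $A+\lambda=\lambda(\Pi+E)$ with $\lambda>0$ and $\|E\|<\varepsilon_0$, then $uSv\ge0$ for all products $S$ of words and elements of $\mathbb G$.
\end{lemma}
\begin{proof}
Let $\varepsilon=c/(2\|u\|)$ and $\Cs=\{x:\|x-(ux)v\|\le\varepsilon\,ux\}$. For $x\in\Cs$ and $\gamma\in\mathbb G$,
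\[
u\gamma x\ge\tfrac c2\|\gamma\|\,ux\ge\frac{c}{2(\|v\|+\varepsilon)}\|\gamma x\| .
\]
Hence $(\Pi+E)\gamma x=(u\gamma x)v+E\gamma x$ lies in $\Cs$ when $E$ is small. Since $v\in\Cs$, the claim follows by expanding each $e^{tA}$ in powers of $\Pi+E$.
\end{proof}

For $Q=\lambda(\Pi-\one)$ we have $E=-\sum_jG_j^2/(2\lambda)$, so the lemma applies when $\lambda$ is large.

\subsubsection{Filters that are quantum exactly for rational parameters}

Let $0<\alpha<1$, $G=\operatorname{diag}(0,\alpha,1)$, $u=(1,-1,1)$ and $v=(1,1,1)^T$. Then
\[
f(s)=ue^{sG}v=1-e^{\alpha s}+e^s\ge\alpha+(1-\alpha)e^s .
\]
For $\lambda$ large, depending on $\alpha$, the filter is positive and minimal.

If $\alpha$ is rational, $\Gamma$ is the group of kicks. Lemma \ref{lem:examples} and part 3 of Theorem \ref{thm:hull} give a quantum realization. There is no realization by a finite Markov chain observed in independent white noise, since $f$ would then be a nonnegative combination of exponentials.

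If $\alpha$ is irrational, $\Gamma$ contains $\gamma=\operatorname{diag}(1,3,1)$, and $u\gamma v=-1$. There is no quantum realization, however large the restart rate $\lambda$ is. Irrational exponents also drive the power cone example of \cite{FLW}. Here the obstruction does not depend on the drift at all.

This family also shows that $\kappa$ alone does not bound the quantum dimension: each Hilbert dimension $n$ realizes only finitely many values of $\alpha$. To see this, let $d_1,\dots,d_n$ be the real parts of the eigenvalues of $D$. Partition the pairs $(i,j)$ by the value of $d_i+d_j$, and mark the classes with values $0,\alpha,1$. There are finitely many marked partitions. Suppose realizations of $\alpha\ne\alpha'$ share one, and put $x_i=t(d_i-d_i')$. In the first realization, define a linear functional that sends $e^{ws}$ to $e^{x_i+x_j}$ when $\operatorname{Re}w=d_i+d_j$, and sends $s^le^{ws}$ to zero for $l>0$. It is well defined, and it maps each square in the expansion of $f$ to a square. Hence $2-e^{t(\alpha-\alpha')}\ge0$ for all real $t$, which is false.

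\subsubsection{An open set of filters with no quantum realization}

Let $G=\operatorname{diag}(1,-1)\oplus\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, $u=\frac15(1,1,3,0)$ and $v=(1,1,1,0)^T$. Then $f(s)=\frac15(2\cosh s+3\cos s)$. This is positive, because $2\cosh(\pi/2)>3$, and so $f(s)\ge c\|e^{sG}\|$ for some $c>0$. The hull contains the rotation $\gamma$ by $\pi$ in the last two coordinates, and $u\gamma v=-\frac15$.

Both inequalities persist when $G,u,v$ are slightly perturbed. The eigenvalues are simple, so they and their spectral projections vary continuously. This preserves $u\gamma v<0$, where $\gamma$ is the rotation by $\pi$ in the perturbed invariant plane. The bound on $f$ persists with a uniform constant: for bounded $s$ by continuity, and for large $|s|$ because an extreme real eigenvalue dominates.

For large $\lambda$, every linear filter in a neighbourhood of $(Q,G,u,v)$ is therefore positive, by Lemma \ref{lem:examples}, and has no quantum realization, by Theorem \ref{thm:hull}.

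\subsubsection{Generators that are not diagonalizable}

Let $G_j=\partial_j$, $j=1,2$, act on the real polynomials of degree at most six in two variables, and let $u$ be evaluation at zero. Let $v$ be proportional to
\[
1+s_1^4s_2^2+s_1^2s_2^4-3s_1^2s_2^2+\varepsilon(1+s_1^2+s_2^2)^3 .
\]
At $\varepsilon=0$ this is Motzkin's polynomial, which is nonnegative but not a sum of squares of polynomials \cite{Rez}. The cone of such sums is closed, so $v$ lies outside it for small $\varepsilon>0$. Since $ue^{s_1G_1+s_2G_2}v=v(s)$, Lemma \ref{lem:examples} gives a positive filter.

A quantum realization of this filter, or of a restart of it, would express $v$ as a sum of squared moduli of exponential polynomials. The homomorphism $s^ne^{\langle w,s\rangle}\mapsto s^n$ would make it a sum of squares of polynomials. So no such realization exists. Yet the kicks form a unipotent group, which is already algebraic. Positivity under the algebraic hull is thus not sufficient without diagonalizability.

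\section{Conclusion and outlook}

For minimal stationary filters with commuting diagonalizable generators, and up to arbitrarily rare restarts, the Belavkin form imposes exactly one condition beyond positivity of the likelihood: positivity under the hull. For quantum filters that are mixing on their observable space, with $M$, $q$ and $d$ bounded, it can be attained in a dimension polynomial in that of the minimal linear filter. This can be exponentially smaller than what conditional expectations provide.

Several questions remain. The exponent in Theorem \ref{thm:poly} is large, so the gain for the spin chain is asymptotic, and we do not claim that our filters are minimal. The criterion of Theorem \ref{thm:sos} is not an algorithm, and an explicit form of it for noncommuting generators would be useful. Finally, an approximate linear reduction that satisfies the hypotheses of part 3 of Theorem \ref{thm:hull} has an exact physical realization. It would be interesting to design approximation schemes that preserve these hypotheses.

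\appendix
\section{Positive exponential sums are sums of squares}\label{app}

We prove Proposition \ref{prop:psatz} using the following multivariate form of Widder's theorem \cite[Theorem 5]{Shu}. \emph{If $h$ is a continuous real function on an open convex subset of $\R^r$ and the kernel $h((\alpha+\beta)/2)$ is positive semidefinite, then $h(\alpha)=\int e^{\langle\alpha,\bx\rangle}dm(\bx)$ for a positive measure $m$.} The same holds on a relatively open convex subset of an affine subspace, since a translation can be absorbed into $m$.

Let $\Delta$ be the set of rational points of the convex hull of $E$. Write $e_\alpha(\bx)=e^{\langle\alpha,\bx\rangle}$ and $W=\sum_{\mu\in E}e_\mu$. Let $\mathscr V$ be the real span of $\{e_\alpha:\alpha\in\Delta\}$. Let $\Ps\subset\mathscr V$ be the cone of finite sums of squares of real linear combinations of the functions $e_{\alpha/2}$, $\alpha\in\Delta$.

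Along an arithmetic progression in $\Delta$, each second difference $e_{\alpha-\beta}-2e_\alpha+e_{\alpha+\beta}$ is a square. For rational $t\in[0,1]$, the function $te_\alpha+(1-t)e_{\alpha'}-e_{t\alpha+(1-t)\alpha'}$ is a nonnegative combination of such second differences. By iteration,
\begin{equation}\label{eq:amgm}
\sum_it_ie_{\alpha_i}-e_{\sum_it_i\alpha_i}\in\Ps
\end{equation}
for all $\alpha_i\in\Delta$ and all rational convex weights $t_i$. In particular, $e_\alpha$ and $W-e_\alpha$ lie in $\Ps$ for all $\alpha\in\Delta$. So $W$ is an algebraic interior point of $\Ps$.

\begin{lemma}\label{lem:moment}
A linear functional $\Lambda$ on $\mathscr V$ that is nonnegative on $\Ps$ is nonnegative on every pointwise nonnegative element of $\mathscr V$.
\end{lemma}
\begin{proof}
Write $\Lambda(\alpha)=\Lambda(e_\alpha)$. The hypothesis says that $\Lambda((\alpha+\beta)/2)=\langle h_\alpha,h_\beta\rangle$ for vectors $h_\alpha$ in a real Hilbert space. By \eqref{eq:amgm}, $\Lambda$ is bounded on $\Delta$ and convex for rational weights. It is therefore locally Lipschitz on the rational points of the relative interior of each face of the polytope, and it extends continuously to that relative interior.

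We use induction on the number of faces, including the polytope itself, on whose relative interior $\Lambda$ does not vanish identically. If there are none, $\Lambda=0$. Otherwise let $\Omega$ be a maximal such face, with relative interior $\Omega^\circ$. Widder's theorem gives $\Lambda(\alpha)=\int e_\alpha\,dm$ on $\Omega^\circ$. Thus $h_\alpha\mapsto e_{\alpha/2}$ identifies the closed span $\mathfrak k$ of $\{h_\alpha:\alpha\in\Omega^\circ\cap\Delta\}$ with a closed subspace of $L^2(m)$. We compute the orthogonal projection of each $h_\beta$ onto $\mathfrak k$.

Let $\beta\in\Omega\cap\Delta$. Fix $\alpha_0\in\Omega^\circ\cap\Delta$ and put $\alpha_j=\beta+(\alpha_0-\beta)/j$. By Fatou's lemma $e_\beta$ is integrable. Since $e_{\alpha_j}\le e_\beta+e_{\alpha_0}$, dominated convergence gives $e_{\alpha_j/2}\to e_{\beta/2}$ in $L^2(m)$, so $e_{\beta/2}\in\mathfrak k$. For $\alpha\in\Omega^\circ\cap\Delta$, the midpoint of $\alpha$ and $\beta$ lies in $\Omega^\circ$, and hence $\langle h_\beta,h_\alpha\rangle=\int e_{\beta/2}e_{\alpha/2}\,dm$. The projection of $h_\beta$ is therefore $e_{\beta/2}$.

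Let $\beta\in\Delta\setminus\Omega$. Its midpoint with any $\alpha\in\Omega^\circ$ lies in the relative interior of a face that strictly contains $\Omega$. There $\Lambda$ vanishes by maximality, so the projection of $h_\beta$ is zero.

Define $\Lambda_\Omega(\alpha)=\int e_\alpha\,dm$ for $\alpha\in\Omega$, and $\Lambda_\Omega(\alpha)=0$ otherwise. A midpoint lies in $\Omega$ exactly when both endpoints do. So $\Lambda_\Omega((\alpha+\beta)/2)$ is the inner product of the projections of $h_\alpha$ and $h_\beta$. It follows that $\Lambda-\Lambda_\Omega$ is again nonnegative on $\Ps$. It vanishes on $\Omega^\circ$, and it lies between $0$ and $\Lambda$ on $\Delta$, so the induction hypothesis applies to it.

Finally, let $F\in\mathscr V$ be pointwise nonnegative, and let $F_\Omega$ collect its terms with exponents in $\Omega$. Choose $\mathbf n$ such that $\langle\cdot,\mathbf n\rangle$ attains its maximum $b$ over the polytope exactly on $\Omega$. Then
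\[
F_\Omega(\bx)=\lim_{t\to\infty}e^{-tb}F(\bx+t\mathbf n)\ge0,
\]
and so $\Lambda_\Omega(F)=\int F_\Omega\,dm\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:psatz}]
Suppose first that $F$ does not depend on $\by$. If $F\notin\Ps$, the Hahn--Banach theorem gives a nonzero functional $\Lambda$ that is nonnegative on $\Ps$ and has $\Lambda(F)\le0$. Since $W$ is an algebraic interior point, $\Lambda(W)>0$. But Lemma \ref{lem:moment} gives $\Lambda(F)\ge c\Lambda(W)$, a contradiction.

In general, consider the Fej\'er kernel
\[
k_n(\by)=\prod_{l=1}^{r'}\frac1n\Big|\sum_{j=0}^{n-1}e^{ij\by_l}\Big|^2 ,
\]
with $n$ larger than the degrees of the $t_\mu$. Obtain $F_n$ from $F$ by dividing the $\nu$-th Fourier coefficient of each $t_\mu$ by $\prod_l(1-|\nu_l|/n)$. For large $n$ we have $F_n\ge cW/2$. Orthogonality of characters on the grid $\frac\pi n\{0,\dots,2n-1\}^{r'}$ gives
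\[
F(\bx,\by)=(2n)^{-r'}\sum_{\by'\in\,\rm grid}k_n(\by-\by')\,F_n(\bx,\by').
\]
Each $F_n(\cdot,\by')$ lies in $\Ps$ by the first case, and each $k_n(\cdot-\by')$ is the squared modulus of a trigonometric polynomial.
\end{proof}

\end{document}
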